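# The Optimal Accuracy of Private Query Release with Many-to-One and Many-to-Many Analyst Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private mechanisms answer exponentially many queries by coordinating their answers. When the queries come from different analysts, this coordination can reveal to one analyst what the others have asked. Dwork, Naor, and Vadhan (FOCS 2012) gave a mechanism that hides from each analyst the queries of all the others. Its error on $n$ records is $\tilde O(n^{-1/4})$, whereas data privacy alone permits $\tilde O(n^{-1/2})$. They asked whether the error can be improved and whether collusion can be tolerated. We settle both questions for linear queries. With $m$ analysts and coalitions of size up to $t$, the optimal error is $\tilde\Theta(\min\{1,(m/n^2)^{1/4},(t/n)^{1/4}\})$. In particular, the rate $n^{-1/4}$ is optimal, and under unrestricted collusion it is optimal to serve every analyst separately. For sufficiently many analysts, our bounds also match in the data dimension and in both privacy parameters, up to logarithmic factors.

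## I. Introduction

A sensitive dataset is often shared by many analysts, who query it to compute statistics or to train models. Differential privacy (DP) [1] protects the people in the dataset. The analysts may also need protection, because their queries disclose what they are working on. A curator who serves them faces three requirements.

- **Accuracy:** Every answer should be close to the truth, even when there are far more queries than records.
- **Data privacy:** All answers taken together should reveal little about any one record.
- **Analyst privacy:** The answers given to an analyst, or to a coalition of analysts, should reveal little about the queries of everyone else.

The first two requirements can be met together [2], [3]. The mechanisms that do so reuse what they learn from one query to answer another, and this reuse threatens the third requirement. We determine how much accuracy must be given up to meet all three.

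### A. Background

With data privacy alone, private multiplicative weights [3] answers exponentially many linear queries with error $\tilde O(n^{-1/2})$. Fingerprinting arguments show that this is optimal [4], [5].

Dwork, Naor, and Vadhan [6] introduced analyst privacy. They proved that a stateless DP mechanism can accurately answer only about $n^2$ queries. They also built a stateful mechanism with *many-to-one* analyst privacy: the view of one analyst is DP with respect to an arbitrary change in the queries of all other analysts. Its error is $\tilde O(n^{-1/4})$. They left open whether one can improve this error, handle colluding analysts, and handle non-linear queries (see also [7, Sec. 1.2]).

Hsu, Roth, and Ullman [7] obtained collusion resistance under different definitions. They hide a single query, with error $\tilde O(n^{-1/2})$, or the queries of a single analyst, with error $\tilde O(n^{-1/3})$. These guarantees do not imply that of [6], which hides everything the other analysts do. Later work on multiple analysts studies how to assign them different data-privacy budgets [8], [9]. To our knowledge, the optimal error under the definition of [6] was only known to lie between $n^{-1/2}$ and $n^{-1/4}$, up to logarithmic factors.

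### B. Contributions

We study *many-to-$t$* analyst privacy, which hides all outside queries from every coalition of at most $t$ analysts. The case $t=1$ is the definition of [6]. The case $t=m$, which we call many-to-many privacy, allows any coalition.

Our main contribution is a lower bound for every $m$ and $t$ (Thm. 2). It holds even if all queries are submitted in advance and the curator has unlimited computation. The proof constructs queries that contain a strong common signal, a sequence of weaker signals, and noise specific to each analyst. Accuracy makes the answers correlate with the strong signal. Analyst privacy against coalitions of sizes $1,2,4,\dots,t$ passes this correlation down the sequence until it reaches the noise. Correlation with the noise then contradicts data privacy.

A second construction gives the optimal dependence on the data dimension when there are many analysts (Thm. 3). The matching upper bound (Thm. 1) uses the two-layer design of [6] with standard composition, and we include it for completeness.

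Sec. II defines the problem and Sec. III gives the mechanisms. Sec. IV states the lower bounds and describes the hard instance. Sec. V relates the argument to earlier techniques, and Sec. VI concludes. All proofs are in the appendices.

## II. Problem Setting

### A. System Model and Accuracy

A curator holds a dataset $D=(x_1,\dots,x_n)\in\mathcal X^n$. The universe $\mathcal X$ is finite, and $L=\ln|\mathcal X|\ge1$ is the data dimension. A linear query is a function $q:\mathcal X\to[-1,1]$, with value $q(D)=\frac1n\sum_l q(x_l)$. For a distribution $P$ on $\mathcal X$, we write $q(P)$ for the mean of $q$.

Each of $m$ analysts submits a list $Q_i$ of at most $k$ queries. A randomized mechanism receives $D$ and $Q=(Q_i)_i$, and sends analyst $i$ a vector $a_i$ of answers. It is *$\alpha$-accurate* if, for every $D$ and $Q$, with probability at least $9/10$ all answers are within $\alpha$ of their true values.

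### B. Threat Models

Two distributions are *$(\epsilon,\delta)$-indistinguishable* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. Throughout, $\epsilon_d,\epsilon_a\in(0,1]$ and $1\le t\le m$.

**Definition 1 (Data privacy).** For every $Q$, the joint laws of all answers on two datasets that differ in one record are $(\epsilon_d,\delta)$-indistinguishable.

**Definition 2 (Many-to-$t$ analyst privacy).** For every $D$, every set $T$ of at most $t$ analysts, and all $Q,Q'$ with $Q_i=Q_i'$ for $i\in T$, the laws of $(a_i)_{i\in T}$ on inputs $(D,Q)$ and $(D,Q')$ are $(\epsilon_a,\delta)$-indistinguishable.

Let $\alpha^*$ be the infimum of all $\alpha$ for which an $\alpha$-accurate mechanism satisfies both definitions. We will bound it in terms of

$$
\alpha_{\rm sep}=\frac{(mL)^{1/4}}{(n\epsilon_d)^{1/2}},
\qquad
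\alpha_{\rm sh}=\frac{t^{1/4}L^{3/8}}{(n\epsilon_d)^{1/4}\,\epsilon_a^{1/2}}.
$$

## III. Algorithm Design

Both mechanisms use a standard form of private multiplicative weights [3], [10]. The routine receives a query list $Q$ and target values $y\in\mathbb R^Q$. It is calibrated so that $J$ runs jointly hide a change of $\Delta$ in every target.

**Algorithm 1:** $\mathrm{MW}(Q,y;\Delta,J,\epsilon)$

1. Set $R=\lceil \epsilon\sqrt L/(\Delta\sqrt J)\rceil$ and $\epsilon_0=\epsilon/\sqrt{8JR\ln(2/\delta)}$. Let $P_1$ be uniform on $\mathcal X$.
2. For $j=1,\dots,R$:
   - Draw $(q_j,z_j)\in Q\times\{\pm1\}$ with probability proportional to $\exp\big(\epsilon_0z(y_q-q(P_j))/(2\Delta)\big)$.
   - Set $P_{j+1}(x)\propto P_j(x)\exp\big(\sqrt{2L/R}\;z_jq_j(x)\big)$.
3. Answer each $q\in Q$ with $\frac1R\sum_{j=1}^R q(P_j)$.

**Separate mechanism:** Analyst $i$ receives $\mathrm{MW}(Q_i,Q_i(D);2/n,m,\epsilon_d)$. The analysts share the data-privacy budget and nothing else.

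**Shared mechanism:** The curator first computes $y=\mathrm{MW}(Q,Q(D);2/n,1,\epsilon_d)$ on the concatenation of all lists. Let $\alpha_0$ be the error bound for this run, given in App. C, and let $y_i$ be the part of $y$ that answers $Q_i$. Analyst $i$ receives $\mathrm{MW}(Q_i,y_i;2\alpha_0,t,\epsilon_a)$. As in [6], the first layer protects the data and the second hides the errors of the first.

**Theorem 1.** *For $0<\delta\le1/10$ and an absolute constant $C$,*

$$
\alpha^*\le C\ln^{9/4}(mkn/\delta)\,\min\{1,\alpha_{\rm sep},\alpha_{\rm sh}\}.
$$

The proof is in App. C.

## IV. Lower Bound Analysis

### A. Main Bounds

Write $\Lambda=\ln n$. In the next two theorems, $C$ is a sufficiently large absolute constant. Their proofs are in Apps. E and F.

**Theorem 2.** *Suppose $n\ge C$, $L\ge\Lambda^C$, $k\ge n^3$, and $\delta\le n^{-3}$. For all $m$ and $t$,*

$$
\alpha^*\ge\Lambda^{-C}\min\{1,\alpha_{\rm sep},L^{-1/8}\alpha_{\rm sh}\}.
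$$

**Theorem 3.** *Suppose in addition that $m\ge\exp(C\Lambda^2)$ and $\delta\le n^{-11}$. Then*

$$
\alpha^*\ge\Lambda^{-C}\min\{1,\alpha_{\rm sh}\}.
$$

These bounds have three consequences. First, take $\epsilon_d$ and $\epsilon_a$ constant, and let $\tilde\Theta$ hide powers of $L$ and $\ln(mkn/\delta)$. In the range of Thm. 2,

$$
\alpha^*=\tilde\Theta\left(\min\left\{1,\Big(\frac m{n^2}\Big)^{1/4},\Big(\frac tn\Big)^{1/4}\right\}\right).\tag{1}
$$

For $t=1$ and $m\ge n$, this is $\tilde\Theta(n^{-1/4})$. An interactive mechanism can be run on fixed lists in a fixed order, so the lower bounds cover interactive mechanisms too. The exponent in [6] therefore cannot be improved.

Second, (1) shows that the separate mechanism is optimal whenever $t\ge m/n$. This includes many-to-many privacy, for which no mechanism has polynomially small error once $m\ge n^2$. Thus the quadratic barrier that [6] proved for stateless mechanisms persists, up to logarithmic factors in the error, for stateful mechanisms with many-to-many privacy.

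Third, Thms. 1 and 3 show that $\alpha_{\rm sh}$ has the correct exponent in each of $n,t,L,\epsilon_d$, and $\epsilon_a$ when there are many analysts. For smaller $m$, the bounds differ by at most $L^{1/8}$ and powers of $\ln(mkn/\delta)$.

### B. Propagation of Correlation across Coalition Sizes

Both lower bounds use the same random queries. Assume that $t=2^K\le n$ and that $t$ divides $m$. Number the analysts $0,\dots,m-1$.

*1) The dataset.* Each point $x$ has a fixed unit feature vector $\Phi(x)\in\mathbb R^N$. A *layout* is a random pair $(D,w)$ with $w\in\mathbb R^N$. The vector $w$ determines where the signals are placed. Write $\bar\Phi=\frac1n\sum_l\Phi(x_l)$.

**Definition 3.** For an integer $1\le s\le n$, a layout is *$s$-regular* if $\mathbb E\|w\|\le2\sqrt s$ and, with probability at least $1-1/n$,

$$
\tfrac12\le\langle w,\Phi(x_l)\rangle\le2\ \text{ for all }l,
\qquad \|\bar\Phi\|^2\le3/s.\tag{2}
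$$

Informally, $s$ is the number of independent samples in the dataset.

*2) The queries.* Choose parameters satisfying

$$
\Lambda^7\le\lambda\le n^2,\qquad
\frac{\Lambda^2}{s}\le\sigma^2\le\min\left\{\Lambda^2,\frac{\sqrt{t\lambda/s}}{\epsilon_a\Lambda}\right\},\qquad
d=\lceil\lambda/\sigma^2\rceil.\tag{3}
$$

These imply $\Lambda^5\le d\le n^3$ and $\lambda\le\sigma^2d\le2\lambda$. Draw the following independently of each other and of the layout:

- a signal $\theta_{j,e}\sim\mathcal N(0,2^{-j}\sigma^2I_d)$ for each level $0\le j\le K$ and each residue $e$ modulo $2^j$;
- a $d\times N$ standard Gaussian matrix $Z_{j,e}$ for each such pair $(j,e)$;
- a $d\times N$ standard Gaussian matrix $U_i$ for each analyst $i$.

Define

$$
Y_{j,e}=Z_{j,e}+\theta_{j,e}w^{\top},
\qquad
V_i=U_i+\sum_{j=0}^K Y_{j,\,i\bmod 2^j}.\tag{4}
$$

Analyst $i$ submits $d$ queries. Query $\ell$ maps $x$ to $(V_i\Phi(x))_\ell/\Lambda^2$, clipped to $[-1,1]$.

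*3) The correlations.* Let $b_i\in\{\pm1\}^d$ be the vector of signs of $a_i$, with $\mathrm{sign}(0)=1$. Define

$$
S_{j,i}=\frac{2^j}{\sigma^2}\,\theta_{j,\,i\bmod2^j}\quad(0\le j\le K),
\qquad S_{K+1,i}=U_iw,
$$

$$
c_j=\frac1{md}\,\mathbb E\sum_{i}\langle b_i,S_{j,i}\rangle\quad(0\le j\le K+1).
$$

Here $c_0$ measures correlation with the common signal, and $c_{K+1}$ measures correlation with the analysts' own noise. The next lemma, proved in App. D, does not use data privacy.

**Lemma 1 (Propagation).** *Let $n$ be sufficiently large and $\delta\le n^{-3}$. Let the layout be $s$-regular and let (3) hold. If a mechanism is $(\sigma/\Lambda^3)$-accurate and many-to-$t$ analyst private, then*

$$
c_{K+1}\ge\frac1{3\sigma}.
$$

For each of Thms. 2 and 3, we exhibit a layout on which data privacy forces $\sigma c_{K+1}=o(1)$.

### C. Illustrative Examples

The following examples give intuition and are not used in the proofs.

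**Example 1 (No collusion).** Let $t=1$, let $\Phi(x)$ be the indicator vector of $x$, and let $w$ indicate $n$ distinct records. Up to scaling, the true answers of analyst $i$ are

$$
\theta_{0,0}+Z_{0,0}w/n+U_iw/n.
$$

A curator who sees only this analyst's queries cannot separate the three terms. A curator who sees many analysts can identify the last term, and must suppress it to protect the data. Doing so moves the answer vector by about $\sqrt{d/n}$. Noise of size $\alpha$ per coordinate conceals this shift only if $\sqrt{d/n}\lesssim\alpha$. A universe of dimension $L$ supports $d\approx L/\alpha^2$ such queries, which suggests $n\gtrsim L/\alpha^4$.

**Example 2 (Two colluding analysts).** The instance of Example 1 fails for the coalition $\{0,1\}$, whose queries determine $V_0-V_1=U_0-U_1$. Level 1 in (4) repairs this by giving the two analysts independent, weaker signals. Each further level does the same for coalitions twice as large. Giving $t$ analysts independent strong signals would instead cost total squared norm $t\lambda$, and the queries alone could then identify the records. The decaying variances in (4) cost only about $(K+1)\lambda$.

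## V. Discussion of Related Techniques

### A. Fingerprinting Arguments

Bounding the correlation between a private output and a record, by comparison with a run that omits the record, is the standard fingerprinting method [4], [11]. Lyu and Talwar [5] extended it to general query sets using exponentially tilted distributions. Apps. E and F use this method. App. F also uses the known principle that a cluster of far fewer than $\sqrt r$ points in $r$ dimensions cannot be located privately (see, e.g., [12]). We prove a version with very small success probability that allows for the side information in the queries.

Accuracy alone cannot force correlation in all $md$ coordinates, since multiplicative weights answers these same queries privately. Lemma 1 obtains that correlation from analyst privacy.

### B. Unbiasedness and Replicability

Lemma 1 can be read as saying that analyst privacy forces a weak form of unbiasedness. A tension between low bias, accuracy, and privacy was established for mean estimation in [13]. The increase in sample size from $\alpha^{-2}$ to $\alpha^{-4}$ also parallels the quadratic gap between privacy and replicability [14]. Our proofs do not use either result.

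## VI. Conclusion and Future Work

We determined the optimal error of linear query release under many-to-$t$ analyst privacy, up to logarithmic factors. The rate of Dwork, Naor, and Vadhan is optimal, and tolerating coalitions of size $t$ multiplies it by $t^{1/4}$ until serving analysts separately becomes preferable.

Two questions remain. One is the exact power of $L$ for intermediate numbers of analysts. The other is the third question of [6], on non-linear low-sensitivity queries. Our lower bounds apply to that larger class, but Thm. 1 does not.

## Appendix

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. For $x\ne0$, we write $\hat x=x/\|x\|$. Asymptotic notation refers to $n\to\infty$ and is uniform in all other parameters. A quantity is *negligible* if it is $n^{-\omega(1)}$.

We write $\theta,Z,Y,U$, and $b$ for the vertical stacks of the corresponding indexed objects, and put $M=md$. Thus

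$$
Y=Z+\theta w^\top,\qquad \|b\|=\sqrt M,\qquad c_{K+1}=\frac1M\,\mathbb E\langle b,Uw\rangle.
$$

### B. Preliminaries

We use three standard privacy facts [15].

- **Group privacy:** If a mechanism is $(\epsilon,\delta)$-DP, its outputs on datasets differing in $h$ records are $(h\epsilon,he^{h\epsilon}\delta)$-indistinguishable.
- **Composition:** For $\epsilon\le1$ and $\delta\le1/2$, an adaptive composition of $H$ steps, each $\epsilon/\sqrt{8H\ln(1/\delta)}$-DP, is $(\epsilon,\delta)$-DP.
- **Exponential mechanism:** Suppose each of $H$ scores has sensitivity $\Delta$. Sampling with probability proportional to $\exp(\epsilon_0\cdot\text{score}/(2\Delta))$ is $\epsilon_0$-DP. With probability at least $1-\beta$, the selected score is within $(2\Delta/\epsilon_0)\ln(H/\beta)$ of the maximum.

We also use the following facts [17], where $c>0$ is an absolute constant.

- A standard Gaussian $\xi\in\mathbb R^r$ satisfies $r/2\le\|\xi\|^2\le2r$ except with probability $2e^{-cr}$.
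- Two independent uniform unit vectors in $\mathbb R^r$ have absolute inner product at most $1/4$ except with probability $2e^{-cr}$.
- An $M\times N$ standard Gaussian matrix $U$ with $N\le M$ satisfies $\mathbb E\|U\|^2\le9M$.
- For $0<\eta\le1$, the unit sphere in $\mathbb R^r$ has an $\eta$-net of size at most $(3/\eta)^r$.

**Lemma 2.** *If $P$ and $P'$ are $(\epsilon,\delta)$-indistinguishable and $f$ is bounded, then*

$$
\mathbb E_Pf\le e^\epsilon\,\mathbb E_{P'}|f|+\delta\|f\|_\infty,\tag{5}
$$

$$
|\mathbb E_Pf-\mathbb E_{P'}f|\le(e^\epsilon-1)\,\mathbb E_{P'}|f|+2\delta\|f\|_\infty.\tag{6}
$$

*Proof:* For bounded $g\ge0$, integrating tail probabilities gives

$$
e^{-\epsilon}\mathbb E_{P'}g-\delta\|g\|_\infty\le\mathbb E_Pg\le e^\epsilon\mathbb E_{P'}g+\delta\|g\|_\infty.
$$

Take $g=|f|$ for (5). For (6), apply both inequalities to the positive and negative parts of $f$, and use $1-e^{-\epsilon}\le e^\epsilon-1$. ∎

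### C. Proof of Thm. 1

*1) The routine.* Put $\Gamma=\ln(mkn/\delta)$. Each round of Alg. 1 is $\epsilon_0$-DP with respect to changing every target by at most $\Delta$. By composition, up to $J$ independent runs are jointly $(\epsilon,\delta/2)$-indistinguishable under such a change.

Suppose $|Q|\le mk$, $\Delta\ge1/n$, and $\|y-Q(D)\|_\infty\le\Delta$. We claim that, except with probability $\beta=\delta/(8m)$, one run has error at most

$$
C_0\Gamma^{3/2}\big(\Delta\sqrt{JL}/\epsilon\big)^{1/2}\tag{7}
$$

for an absolute constant $C_0\ge2$. The error never exceeds 2, so we may assume $\Delta\sqrt{JL}\le\epsilon$. Then $R\le n^2+1$.

The regret bound for exponential weights [16] gives

$$
\frac1R\sum_j z_j\big(q_j(D)-q_j(P_j)\big)\le\sqrt{2L/R}.
$$

Except with probability $\beta$, every selected score is within $\gamma=(2\Delta/\epsilon_0)\ln(2mkR/\beta)$ of the maximum. On this event, for all $q,z$, and $j$,

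$$
z\big(q(D)-q(P_j)\big)\le z_j\big(q_j(D)-q_j(P_j)\big)+\gamma+2\Delta.
$$

Averaging over $j$ bounds the error by $\sqrt{2L/R}+\gamma+2\Delta$. Substituting $R$ and $\epsilon_0$ gives (7).

*2) The separate mechanism.* Changing one record changes each target by at most $2/n$, so data privacy holds. The answers to a coalition do not depend on outside queries. By (7), the error is $O(\Gamma^{3/2}\alpha_{\rm sep})$ except with probability $\delta/8$.

*3) The shared mechanism.* The second layer post-processes the first, so data privacy holds. By (7), except with probability $\delta/8$, the vector $y$ has error at most

$$
\alpha_0=C_0\Gamma^{3/2}\big(2\sqrt L/(n\epsilon_d)\big)^{1/2}.
$$

Call such a vector good.

Fix $D$, a coalition $T$, and inputs $Q,Q'$ that agree on $T$. Good vectors for these two inputs differ by at most $2\alpha_0$ on the queries of $T$. Conditional on any two good vectors, the coalition's views are therefore $(\epsilon_a,\delta/2)$-indistinguishable. Removing the conditioning adds at most $(1+e)\delta/8\le\delta/2$. This proves analyst privacy.

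Applying (7) to the second layer gives error $O(\Gamma^{9/4}\alpha_{\rm sh})$. The total failure probability is at most $(m+1)\beta\le1/10$.

Finally, always answering zero has error at most 1. The best of these three mechanisms proves the theorem. ∎

### D. Proof of Lem. 1

For large $n$, we have $K+2\le2\Lambda$.

*1) Accuracy makes $c_0$ large.* Fix an analyst $i$ and a coordinate $\ell$. Condition on a layout that satisfies (2), and put

$$
\vartheta=(\theta_{0,0})_\ell,\qquad \bar v=(V_i\bar\Phi)_\ell,\qquad \kappa=\langle w,\bar\Phi\rangle\in[1/2,2].
$$

The pair $(\vartheta,\bar v)$ is centered Gaussian, with $\mathrm{Cov}(\vartheta,\bar v)=\kappa\sigma^2$. By (2) and (3),

$$
\kappa^2\sigma^2\le\mathrm{Var}(\bar v)\le2\kappa^2\sigma^2+\frac{3(K+2)}s=(2+o(1))\kappa^2\sigma^2.
$$

Their correlation is thus at least $1/\sqrt2-o(1)$. Gaussian regression gives

$$
\mathbb E[\vartheta\,\mathrm{sign}(\bar v)]\ge\big(1/\sqrt2-o(1)\big)\,\mathbb E|\vartheta|.
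$$

Let $\mathcal B$ be the event that $|\bar v|\le\sigma/\Lambda$ or that this query is clipped at some record. The first possibility has probability $O(1/\Lambda)$. Each $(V_i\Phi(x_l))_\ell$ has variance at most $8\sigma^2+K+2\le9\Lambda^2$, so the second has probability at most $2ne^{-\Lambda^2/18}$. By Cauchy–Schwarz, $\mathbb E[|\vartheta|\mathbf 1_{\mathcal B}]=o(\sigma)$.

Outside $\mathcal B$, the true answer is $\bar v/\Lambda^2$ and exceeds $\sigma/\Lambda^3$ in absolute value. An accurate run then has $(b_i)_\ell=\mathrm{sign}(\bar v)$. Conditional on the entire instance, the run is inaccurate with probability at most $1/10$. Hence

$$
\mathbb E[\vartheta\,(b_i)_\ell]\ge\Big(\frac1{\sqrt2}-\frac2{10}\Big)\mathbb E|\vartheta|-o(\sigma).
$$

The layout is independent of $\vartheta$, so layouts violating (2) change this bound by $O(\sigma/n)$. We have $\mathbb E|\vartheta|=\sigma\sqrt{2/\pi}$. Averaging over $i$ and $\ell$ yields

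$$
\sigma c_0\ge0.4-o(1).\tag{8}
$$

*2) Analyst privacy makes consecutive correlations close.* Fix $0\le j\le K$. Partition the analysts into blocks of $2^j$ consecutive indices, and let $T$ be one block. Define

$$
G=(S_{j,i}-S_{j+1,i})_{i\in T}\in\mathbb R^{2^jd}.
$$

Condition on the layout. Then $G$ and $V_T=(V_i)_{i\in T}$ are jointly Gaussian and centered. Distinct members of $T$ have distinct residues modulo $2^j$, and also modulo $2^{j+1}$. Thus, for $i,i'\in T$ and for both $j'=j$ and $j'=j+1$, (4) gives

$$
\mathbb E\big[(S_{j',i})_\ell\,(V_{i'})_{\ell',\cdot}\big]=\mathbf 1_{\{i=i',\,\ell=\ell'\}}\,w^\top.\tag{9}
$$

For $j'\le K$, the right side comes from the signal term of level $j'$. For $j'=K+1$, it comes from $U_i$. Subtracting the two instances of (9) shows that $G$ is uncorrelated with $V_T$, and hence independent of it. Moreover, $G\sim\mathcal N(0,\gamma_j^2I)$, where

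$$
\gamma_j^2=\frac{3\cdot2^j}{\sigma^2}\quad(j<K),\qquad
\gamma_K^2=\frac t{\sigma^2}+\|w\|^2.
$$

Run the mechanism again, replacing every query outside $T$ by the zero query. Let $b_T'$ be the signs of the answers given to $T$. This vector depends only on $D$, $V_T$, and fresh randomness. Given the layout, it is independent of $G$, so

$$
\mathbb E\langle b_T',G\rangle=0,\qquad
\mathbb E|\langle b_T',G\rangle|\le\gamma_j\sqrt{2^jd}.
$$

Now fix the entire instance, including $G$. Since $|T|\le t$, the laws of $b_T$ and $b_T'$ are $(\epsilon_a,\delta)$-indistinguishable. Apply (6) to $f(\cdot)=\langle\cdot,G\rangle$, whose supremum on sign vectors is $\|G\|_1$. Averaging over the instance and using $e^{\epsilon_a}-1\le2\epsilon_a$ gives

$$
|\mathbb E\langle b_T,G\rangle|\le\big(2\epsilon_a\sqrt{2^jd}+2\delta\,2^jd\big)\,\mathbb E\gamma_j.
$$

Summing over the $m/2^j$ blocks and dividing by $md$, we obtain

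$$
|c_j-c_{j+1}|\le\Big(\frac{2\epsilon_a}{\sqrt{2^jd}}+2\delta\Big)\mathbb E\gamma_j.\tag{10}
$$

*3) Summing over levels.* We use $\gamma_K\le\sqrt t/\sigma+\|w\|$ and $\mathbb E\|w\|\le2\sqrt s$. Then (10) gives

$$
\sigma|c_0-c_{K+1}|\le\frac{4(K+1)}{\sqrt d}+\frac{4\epsilon_a\sigma\sqrt s}{\sqrt{td}}+2\delta\big(6\sqrt t+2\sigma\sqrt s\big).
$$

The first term is $o(1)$ because $d\ge\Lambda^5$. The second is at most $4\epsilon_a\sigma^2\sqrt{s/(t\lambda)}\le4/\Lambda$ by (3). The third is $o(1)$ because $s,t\le n$, $\sigma\le\Lambda$, and $\delta\le n^{-3}$. Together with (8), this proves the lemma. ∎

### E. Proof of Thm. 2

The first three steps are also used in App. F.

*1) Normalizing the parameters.* A mechanism remains valid if we decrease $t$, leave some analysts idle, or restrict it to a subset of the universe. Replace $t$ by the largest power of two that is at most $\min\{t,n\}$. If $L>n^2$, pass to a sub-universe with $n^2/2\le L\le n^2$. For Thm. 2 only, replace $m$ by $\min\{m,n^2\}$. Finally, round $m$ down to a multiple of $t$. The claimed bounds include a minimum with 1, so these changes affect them by constant factors only.

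*2) Repeating records.* Let $\nu=\lceil n\epsilon_d\rceil$. For an integer $1\le g\le\nu$, put $s=\lceil\nu/g\rceil$. Divide the $n$ positions of the dataset as evenly as possible into $sg$ *slots*, some possibly empty. Arrange the slots in $s$ groups of $g$. All positions in a slot will hold the same record.

Since $\nu\le sg\le2n$, each slot has at most $2n/(sg)\le2/\epsilon_d$ positions. Each group therefore holds at most a $2/s$ fraction of the dataset. By group privacy, changing the record in one slot gives outputs that are

$$
(2,\delta')\text{-indistinguishable},\qquad \delta'=8n\delta.\tag{11}
$$

*3) The norm of the signal.* The squared norm of level $j$ is $2^{-j}\sigma^2$ times a chi-squared variable with $2^jd$ degrees of freedom. Under (3), it is at most $2\sigma^2d\le4\lambda$ except with negligible probability. Thus, except with negligible probability,

$$
\|\theta\|^2\le8\Lambda\lambda.\tag{12}
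$$

*4) The layout.* Take $g=1$, so $s=\nu$. Let $N=|\mathcal X|$ and let $\Phi(x)=\mathbf e_x$ be the standard basis vector. Draw $\mu_1,\dots,\mu_s$ independently and uniformly from $\mathcal X$. Fill slot $v$ with $\mu_v$, and set $w=\sum_v\mathbf e_{\mu_v}$.

The points are distinct except with probability at most $s^2/N\le1/n$. When they are distinct, $\langle w,\Phi(x_l)\rangle=1$ and $\|\bar\Phi\|^2\le2/s$. Also $\mathbb E\|w\|^2\le s+s^2/N\le2s$. Hence the layout is $s$-regular. Choose

$$
\lambda=\frac L{\Lambda^2},\qquad
\sigma^2=\min\left\{\Lambda^2,\frac{\sqrt{t\lambda/s}}{\epsilon_a\Lambda},\frac{\sqrt{m\lambda}}{s\Lambda}\right\}.\tag{13}
$$

For $L\ge\Lambda^9$, each term in this minimum is at least $\Lambda^2/s$, so (3) holds.

*5) The queries do not identify a record.* Let $\mathcal F=(\theta,\mu_2,\dots,\mu_s,Y,U)$, and let $\pi$ be the conditional law of $\mu_1$ given $\mathcal F$. The matrix

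$$
\tilde Y=Y-\theta\sum_{v\ge2}\mathbf e_{\mu_v}^\top=Z+\theta\,\mathbf e_{\mu_1}^\top
$$

is determined by $\mathcal F$. Bayes' rule gives $\pi(x)\propto\exp\langle\theta,\tilde Y\mathbf e_x\rangle$. In particular, $\pi$ is independent of $U$.

Given $\theta$ and $\mu_1$, the variables $\zeta_x=\langle\theta,Z\mathbf e_x\rangle$ are independent $\mathcal N(0,\|\theta\|^2)$. Let $\bar\zeta$ be their average. By convexity,

$$
\pi(\mu_1)\le\frac{e^{\|\theta\|^2+\zeta_{\mu_1}}}{\sum_xe^{\zeta_x}}\le\frac1Ne^{\|\theta\|^2+\zeta_{\mu_1}-\bar\zeta}.
$$

The conditional expectation of the right side is at most $e^{3\|\theta\|^2/2}/N$. Under (12), this is at most $e^{12L/\Lambda-L}\le e^{-L/2}$. Therefore $\mathbb E\sum_x\pi(x)^2=\mathbb E\,\pi(\mu_1)$ is negligible.

Let $A=\sum_x\pi(x)(U\mathbf e_x)(U\mathbf e_x)^\top$. The columns of $U$ are independent standard Gaussians, so

$$
\mathbb E\|A-I\|_F^2=(M^2+M)\,\mathbb E\sum_x\pi(x)^2.
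$$

Since $M\le n^5$, it follows that $\mathbb E\|A\|\le1+o(1)$.

*6) Applying data privacy.* Run the mechanism on the same queries, with slot 1 filled by a fixed point of $\mathcal X$. Let $b''$ be the resulting signs. The input to this run is determined by $\mathcal F$, so $b''$ and $\mu_1$ are independent given $\mathcal F$. Hence

$$
\mathbb E\langle b'',U\mathbf e_{\mu_1}\rangle^2=\mathbb E\big[b''^\top Ab''\big]\le(1+o(1))M.
$$

Apply (5) and (11) for each fixed instance, and then average:

$$
\mathbb E\langle b,U\mathbf e_{\mu_1}\rangle\le e^2\,\mathbb E|\langle b'',U\mathbf e_{\mu_1}\rangle|+\delta'\,\mathbb E\|U\mathbf e_{\mu_1}\|_1\le8\sqrt M+\delta'M.
$$

The same bound holds for every slot. Using $d\ge\lambda/\sigma^2$ and (13), we get

$$
\sigma c_{K+1}\le\frac{8s\sigma^2}{\sqrt{m\lambda}}+s\sigma\delta'\le\frac8\Lambda+\frac{8\Lambda}n=o(1).
$$

By Lem. 1, the mechanism cannot be $(\sigma/\Lambda^3)$-accurate.

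If $n\epsilon_d<1$, then $s=1$ and $\sigma=\Lambda$. Otherwise $s\le2n\epsilon_d$, and (13) gives

$$
\sigma\ge\Lambda^{-2}\min\{1,\alpha_{\rm sep},L^{-1/8}\alpha_{\rm sh}\}.
$$

This proves the theorem in both cases. ∎

### F. Proof of Thm. 3

We replace each independent record by a cluster of about $\sqrt L$ records. A cluster counts as one sample in Lem. 1, yet a private mechanism cannot locate it. We retain steps 1–3 of App. E.

*1) The layout.* Put

$$
r=\lfloor L/\Lambda\rfloor,\qquad \eta=1/\Lambda,\qquad \tau=n^{-2},\qquad
g=\min\{\nu,\lfloor\sqrt r/\Lambda^3\rfloor\}.
$$

Let $p$ be the smallest even integer with $2^{-p}\le\tau^2/2$. Then $p\le6\Lambda$ for large $n$.

Identify a subset of $\mathcal X$ with an $\eta$-net of the unit sphere in $\mathbb R^r$, and restrict the mechanism to this subset. This is possible because $(3\Lambda)^r\le e^L$. For nonzero $x\in\mathbb R^r$, define $\Phi(x)=\hat x^{\otimes p}$. The feature dimension is $N=r^p\le e^{12\Lambda^2}$, so the assumption on $m$ gives $N\le M$. Since $1-z^p\le p(1-z)$ for even $p$, we have

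$$
\langle\Phi(x),\Phi(y)\rangle=\langle\hat x,\hat y\rangle^p,
\qquad
\|\Phi(x)-\Phi(y)\|^2\le p\|\hat x-\hat y\|^2.\tag{14}
$$

We will also use $\|\hat x-\hat y\|\le2\|x-y\|/\|y\|$.

Draw independent standard Gaussian vectors $\mu_v,\xi_{v,h}\in\mathbb R^r$ for $v\le s$ and $h\le g$. Set $X_{v,h}=\mu_v+\eta\xi_{v,h}$. Fill slot $(v,h)$ with a net point nearest to $\hat X_{v,h}$, and put $w=\sum_v\Phi(\mu_v)$.

Except with negligible probability, all the vectors $\mu_v$ and $\xi_{v,h}$ have squared norm in $[r/2,2r]$, and $|\langle\hat\mu_v,\hat\mu_{v'}\rangle|\le1/4$ for $v\ne v'$. On this event, every record in group $v$ is within $5\eta$ of $\hat\mu_v$. By (14), its feature has inner product $1-o(1)$ with $\Phi(\mu_v)$. Features of records or centers in different groups have inner product in $[0,2^{-p}]$. Therefore

$$
\langle w,\Phi(x_l)\rangle=1+o(1),\qquad
\|\bar\Phi\|^2\le\frac2s+2^{-p}\le\frac3s,\qquad
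\|w\|^2\le2s.
$$

Since $\|w\|\le s$ always, the layout is $s$-regular. Choose

$$
\lambda=\frac r{\Lambda^3},\qquad
\sigma^2=\min\left\{\Lambda^2,\frac{\sqrt{t\lambda/s}}{\epsilon_a\Lambda}\right\}.\tag{15}
$$

These satisfy (3) when $L\ge\Lambda^{12}$.

*2) A private mechanism cannot locate a cluster.*

**Lemma 3.** *Let $y\in\mathbb R^r$ be a unit vector computed from the answers, the matrix $U$, and fresh randomness. For each group $v$,*

$$
\Pr[\langle y,\hat\mu_v\rangle\ge1/2]\le9n^{-9}.
$$

*Proof:* We drop the index $v$. Put

$$
\rho^2=\frac{\eta^2}g,\qquad \bar X=\frac1g\sum_hX_h,\qquad W=\mu-\frac1\eta\sum_h\xi_h.
$$

The Gaussian vector $W$ is uncorrelated with every $X_h$, so it is independent of $(X_h)_h$. Its covariance is $(1+\rho^{-2})I\preceq2\rho^{-2}I$. We bound the two terms in

$$
\langle y,\mu\rangle=\frac1\eta\sum_h\langle y,\xi_h\rangle+\langle y,W\rangle.\tag{16}
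$$

**First term:** The queries do not depend on $\xi_h$. If slot $h$ of this group is filled with a fixed point, the resulting unit vector is independent of $\xi_h$. By (11),

$$
\Pr[\langle y,\xi_h\rangle\ge\Lambda]\le e^2e^{-\Lambda^2/2}+\delta'.
$$

Hence the first term of (16) is at most $g\Lambda^2\le\sqrt r/8$, except with probability $g\delta'$ plus a negligible amount.

**Second term:** Let $\mathcal A$ be the event $\langle y,W\rangle\ge\sqrt r/8$. Consider a modified experiment, with law $\Pr'$, in which the summand $\Phi(\mu)$ of $w$ is replaced by $\Phi(\bar X)$ when forming $Y$. There, $y$ depends on $(\mu,(\xi_h)_h)$ only through $(X_h)_h$. It is therefore independent of $W$, and

$$
{\Pr}'[\mathcal A]\le e^{-r\rho^2/256}.
$$

Let $\mathcal G$ comprise all the randomness of the instance except $Z$. Given $\mathcal G$, the two laws of $Y$ are Gaussian with identity covariance. The distance between their means is

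$$
\Delta=\|\theta\|\,\|\Phi(\mu)-\Phi(\bar X)\|.
$$

Their likelihood ratio has second moment $e^{\Delta^2}$. By Cauchy–Schwarz,

$$
\Pr[\mathcal A\mid\mathcal G]\le e^{\Delta^2/2}\,{\Pr}'[\mathcal A\mid\mathcal G]^{1/2}.\tag{17}
$$

Except with negligible probability, (12) holds, $\|\mu\|^2\ge r/2$, and $\|\bar X-\mu\|^2\le2r\rho^2$. This event is determined by $\mathcal G$. On it, (14) gives

$$
\Delta^2\le8\Lambda\lambda\cdot16p\rho^2=O(r\rho^2/\Lambda).
$$

Averaging (17) and applying Jensen's inequality, we obtain

$$
\Pr[\mathcal A]\le\exp\Big(-\big(\tfrac1{512}-o(1)\big)r\rho^2\Big)+n^{-\omega(1)}.
$$

This is negligible because $r\rho^2=r/(g\Lambda^2)\ge\Lambda\sqrt r$.

Combining the two terms, $\langle y,\mu\rangle\le\sqrt r/4$ and $\|\mu\|\ge\sqrt{r/2}$ both hold except with probability $g\delta'+n^{-\omega(1)}\le9n^{-9}$. Together they imply $\langle y,\hat\mu\rangle<1/2$. ∎

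*3) Correlation would locate a cluster.* Let $f=U^\top b/\|U^\top b\|$, taking $f=0$ if $U^\top b=0$. Define

$$
\mathcal S=\{x\in\mathbb R^r:\|x\|=1,\ \langle f,\Phi(x)\rangle>\tau\}.
$$

Suppose $y_1,\dots,y_J\in\mathcal S$ have pairwise absolute inner products at most $1/2$. Then

$$
J^2\tau^2\le\Big\|\sum_j\Phi(y_j)\Big\|^2\le J+J^22^{-p},
$$

so $J\le2/\tau^2$.

Choose such a family greedily from a fixed countable dense subset of the sphere. Since $\mathcal S$ is relatively open, every $x\in\mathcal S$ satisfies $|\langle x,y_j\rangle|\ge1/2$ for some $j$. Let $y$ be uniform on $\{\pm y_1,\dots,\pm y_J\}$, or a fixed unit vector if $J=0$. Whenever $\hat\mu_v\in\mathcal S$, this choice has $\langle y,\hat\mu_v\rangle\ge1/2$ with probability at least $\tau^2/4$. By Lem. 3,

$$
\Pr[\hat\mu_v\in\mathcal S]\le4\tau^{-2}\cdot9n^{-9}\le n^{-4}.
$$

Using Cauchy–Schwarz and $\mathbb E\|U\|^2\le9M$, we find

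$$
\mathbb E\langle b,U\Phi(\mu_v)\rangle
\le\sqrt M\,\mathbb E\Big[\|U\|\big(\tau+\mathbf 1_{\{\hat\mu_v\in\mathcal S\}}\big)\Big]
\le6Mn^{-2}.
$$

Summing over the $s\le n$ groups gives $\sigma c_{K+1}\le6\Lambda/n=o(1)$. By Lem. 1, the mechanism cannot be $(\sigma/\Lambda^3)$-accurate.

*4) The value of $\sigma$.* If $g=\nu$, then $s=1$ and $\sigma=\Lambda$. Otherwise $\nu\ge2$, so $\nu\le2n\epsilon_d$ and

$$
s\le\frac{2\nu}g\le\frac{8n\epsilon_d\Lambda^3}{\sqrt r}.
$$

Substituting in (15) gives

$$
\sigma^4\ge\min\left\{\Lambda^4,\frac{t\,r^{3/2}}{8\Lambda^8\,n\epsilon_d\,\epsilon_a^2}\right\}.
$$

Since $r\ge L/(2\Lambda)$, in both cases $\sigma/\Lambda^3\ge\Lambda^{-C}\min\{1,\alpha_{\rm sh}\}$. ∎
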